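# Reciprocity and Efficiency in Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with Opponent-Learning Awareness (LOLA) cooperates in experiments, but general guarantees for opponent shaping concern convergence to equilibria, whether good or bad. We prove that shaping selects efficient outcomes when policies can react.

Take *any* two-player differentiable game and repeat it with affine reactive policies whose slopes are bounded by $\kappa<1$. Naive learning and Stable Opponent Shaping keep every one-shot equilibrium as a fixed point. In contrast, every fixed point of LOLA with outcome in a given bounded set is Pareto critical up to $O(1-\kappa)+O(\eta/(1-\kappa)^4)$, where $\eta$ is the look-ahead rate. Its policies are approximately tit-for-tat whenever each player affects the other. For strongly convex losses, these fixed points are approximate strong Nash equilibria.

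Suppose also that naive learning converges to a nondegenerate equilibrium for all frozen slopes, that rates are small, and that slopes are learned slowly. Then LOLA converges globally when actions are scalar. In any dimension, it approaches tit-for-tat if the directions in which players affect each other vary slowly.

The fixed point theorem fails for three players. We therefore introduce a second scheme, in which selfish players commit in turn to linear responses. It drives the Pareto gap to zero in all $n$-player games with Lipschitz gradients and total loss bounded below.

# 1 Introduction

For a single loss, the places where gradient descent stops are at least candidates for the places we want to reach. With several losses this link breaks. A Nash equilibrium can be worse for every player than a nearby point, so a proof of convergence says little about whether anyone has done well.

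Opponent shaping was proposed as a way for selfish agents to do better. A LOLA agent [Foe] differentiates through its opponent's learning step, and two such agents discover tit-for-tat in the iterated prisoner's dilemma. Letcher [Let] showed that LOLA can also move fixed points in a harmful direction. His remedy, Stable Opponent Shaping (SOS), preserves them and converges locally to the stable ones; see also [Let2]. The stability of SOS is a theorem, while its ability to reach better equilibria is supported by experiments. His thesis ends by asking for an algorithm which provably reaches *strong* Nash equilibria, those from which the players cannot all improve together.

Our main finding is that in two-player iterated games, LOLA already selects approximately such equilibria. Let each player's next action be an affine function of the opponent's last, with slope at most $\kappa<1$. Write $\pi(z)$ for the rate at which both losses can be lowered together from an outcome $z$. Write $\sigma(z)$ for the smaller of the two players' marginal effects on each other. We prove that every fixed point of LOLA, in any bounded region of outcomes, satisfies

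$$\pi(z)\le\sqrt2\,(1-\kappa)\,\sigma(z)+\frac{C\eta}{(1-\kappa)^4}.$$

This needs no convexity, symmetry or restriction on dimension. For comparison, a one-shot equilibrium has $\pi\ge\sigma/\sqrt2$, and remains a fixed point of SOS in the iterated game.

The mechanism is that a player can pivot its policy about the current outcome at no cost. A naive learner is indifferent to this move. A shaper is not, because the pivot changes the opponent's gradient. We show that the two shapers end up maximising the same linear functional of their slopes, and that its maximiser is tit-for-tat. LOLA's failure to preserve fixed points is thus what removes the inefficient ones.

Reciprocity has been linked to efficiency before in particular models. Strategic choice of matching rates gives efficient provision of a public good [Gut] [Dan], and evolution favours perfect reciprocity in the continuous prisoner's dilemma [And]. On the learning side, [Cha] train the slope of one player in a scalar quadratic game and steer a human opponent to that player's optimum. [Wol] analyse populations of naive learners in the prisoner's dilemma. The cooperation and extortion found by shaping methods [Lu] [Meu] are established experimentally. We know of no earlier theorem on the efficiency of LOLA across general games.

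The second chapter sets up iterated games. Chapter 3 proves the fixed point theorem and two global convergence theorems. Chapter 4 treats $n$ players with a new scheme. The fifth chapter works through examples, including the game built in [Let] to show that LOLA fails.

# 2 Iterated Games

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|\cdot\|$ for the operator norm. Actions have dimension at least one.

## 2.1 Reactive Policies

A two-player *differentiable game* has actions $x\in\mathbb R^{d_1}$, $y\in\mathbb R^{d_2}$ and twice continuously differentiable losses $\ell^1,\ell^2$ of $z=(x,y)\in\mathbb R^d$. We repeat it with the linear reactive policies familiar from the continuous prisoner's dilemma [Wah].

**Definition 2.1.** Fix $0<\kappa<1$. A compact convex set $B\subset\mathbb R^{d_1\times d_2}$ is *admissible* if:

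- it is invariant under left and right multiplication by orthogonal matrices;
- it contains $\kappa uv^\top$ for all unit vectors $u,v$;
- every $W\in B$ has $\|W\|\le\kappa$.

The operator norm ball of radius $\kappa$ is admissible, and gives all $\kappa$-Lipschitz affine policies. The Frobenius ball is also admissible. For scalar actions both are $[-\kappa,\kappa]$.

**Definition 2.2.** In the *iterated game*, the parameters are $\theta^1=(a,K)$ and $\theta^2=(b,M)$, with $K,M^\top\in B$. After a round with actions $(x,y)$, the players choose

$$x'=a+Ky,\qquad y'=b+Mx.$$

The loss $L^i$ is the long-run average of $\ell^i$. We call $\omega=(a,b)$ the *offsets* and $k=(K,M)$ the *slopes*.

Put

$$J=\begin{pmatrix}0&K\\M&0\end{pmatrix},\qquad R=(I-J)^{-1}.$$

The diagonal blocks of $R$ are $R_1=(I-KM)^{-1}$ and $R_2=(I-MK)^{-1}$. Since $\|J\|\le\kappa$, play converges geometrically to the *outcome* $z=R\omega$, and $L^i=\ell^i(z)$. From now on $(x,y)$ denotes this outcome.

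Each loss has an own gradient $g_i$ and an opponent gradient $h_i$ with respect to the offsets:

$$(g_1,h_1)=\nabla_\omega L^1=R^\top\nabla\ell^1,\qquad (h_2,g_2)=\nabla_\omega L^2=R^\top\nabla\ell^2.\tag{2.1}$$

Multiplying by $I-J^\top$ gives

$$\nabla\ell^1=\begin{pmatrix}g_1-M^\top h_1\\h_1-K^\top g_1\end{pmatrix},\qquad\nabla\ell^2=\begin{pmatrix}h_2-M^\top g_2\\g_2-K^\top h_2\end{pmatrix}.\tag{2.2}$$

Proposition A.1 gives

$$g_1=R_1^\top(\nabla_x\ell^1+M^\top\nabla_y\ell^1),\qquad g_2=R_2^\top(\nabla_y\ell^2+K^\top\nabla_x\ell^2).\tag{2.3}$$

Finally $dz=R(d\omega+dJ\,z)$, so the slope gradients are

$$\nabla_KL^i=(\nabla_aL^i)\,y^\top,\qquad\nabla_ML^i=(\nabla_bL^i)\,x^\top.\tag{2.4}$$

## 2.2 Fixed Points versus Efficiency

**Definition 2.3.** The *Pareto gap* of losses $\ell^1,\dots,\ell^n$ at $z$ is

$$\pi(z)=\min\Big\{\Big|\sum_i\lambda_i\nabla\ell^i(z)\Big|:\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$

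We call $z$ *Pareto critical* if $\pi(z)=0$.

This is the usual stationarity measure of multi-objective optimisation [Fli]. It vanishes exactly when no direction lowers every loss to first order.

**Definition 2.4.** The *spillovers* at $z$ are $\nabla_x\ell^2$ and $\nabla_y\ell^1$. Let $\sigma(z)$ be the smaller of their norms. If $\sigma(z)>0$, their directions are

$$u=\frac{\nabla_x\ell^2}{|\nabla_x\ell^2|},\qquad v=\frac{\nabla_y\ell^1}{|\nabla_y\ell^1|},$$

and we call the slopes *tit-for-tat* at $z$ if $Kv=\kappa u$ and $Mu=\kappa v$.

Player 2 harms player 1 fastest by moving along $v$, and player 1 harms player 2 fastest by moving along $u$. Tit-for-tat answers a unit move of one kind with $\kappa$ units of the other. Reversing signs, it also answers help with help.

The iterated game has many equilibria, as the following first-order folk theorem shows.

**Proposition 2.5.** A point $z$ is the outcome of a zero of the simultaneous gradient $(\nabla_{\theta^1}L^1,\nabla_{\theta^2}L^2)$ if and only if

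$$|\nabla_x\ell^1|\le\kappa|\nabla_y\ell^1|\qquad\text{and}\qquad|\nabla_y\ell^2|\le\kappa|\nabla_x\ell^2|.$$

*Proof.* By (2.3) and (2.4), the simultaneous gradient vanishes exactly when $\nabla_x\ell^1=-M^\top\nabla_y\ell^1$ and $\nabla_y\ell^2=-K^\top\nabla_x\ell^2$. These equations imply the inequalities. Conversely, the inequalities allow them to be solved by matrices of rank at most one and norm at most $\kappa$. Such matrices lie in $B$. Now set $\omega=(I-J)z$. □

This set contains every one-shot equilibrium, together with a neighbourhood of it if $\sigma>0$ there. Any algorithm which preserves fixed points can rest at all of these outcomes. That includes naive learning, lookahead and SOS.

## 2.3 Learning with Opponent-Learning Awareness

We use LOLA as defined in [Let, Section 2.3.3], with a separate look-ahead rate $\eta>0$ as in [Let, Remark 2.23]. Each agent predicts an unprojected naive step of size $\eta$ in all opponent parameters, and expands its loss to first order:

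$$U^1=L^1-\eta\,\langle\nabla_{\theta^2}L^1,\nabla_{\theta^2}L^2\rangle,\qquad U^2=L^2-\eta\,\langle\nabla_{\theta^1}L^2,\nabla_{\theta^1}L^1\rangle.$$

By (2.4),

$$U^1=\ell^1(z)-\eta(1+|x|^2)\,h_1\cdot g_2,\qquad U^2=\ell^2(z)-\eta(1+|y|^2)\,h_2\cdot g_1.\tag{2.5}$$

Let $\Pi$ be the Euclidean projection onto $B$. With learning rates $\alpha,\beta>0$, the agents update simultaneously by

$$\begin{aligned}a&\leftarrow a-\alpha\nabla_aU^1,&K&\leftarrow\Pi\big(K-\beta\nabla_KU^1\big),\\b&\leftarrow b-\alpha\nabla_bU^2,&M^\top&\leftarrow\Pi\big(M^\top-\beta(\nabla_MU^2)^\top\big).\end{aligned}$$

Taking $\eta=0$ recovers naive learning. The update is continuous, so any limit of LOLA is a fixed point.

# 3 Theoretical Results

## 3.1 Reciprocity

The slope updates are governed by three $d_1\times d_2$ matrices,

$$N=h_2h_1^\top+g_1g_2^\top,\qquad X=NR_2^\top,\qquad Y=R_1N.$$

**Proposition 3.1.** At all parameters,

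$$\nabla_KU^1=(\nabla_aU^1)\,y^\top-\eta(1+|x|^2)X,\qquad\nabla_MU^2=(\nabla_bU^2)\,x^\top-\eta(1+|y|^2)Y^\top.$$

*Proof.* For a matrix $E$, consider the pivot $s\mapsto(a-sEy,\ K+sE)$. The outcome is constant along it. A dot denotes the derivative at $s=0$, so

$$\dot U^1=\langle\nabla_KU^1-(\nabla_aU^1)y^\top,E\rangle.$$

We have $\dot R=R\dot JR$, where the only nonzero block of $\dot J$ is $E$. The gradients $\nabla\ell^i(z)$ do not move, so (2.1) gives

$$\dot h_1=R_2^\top E^\top g_1,\qquad\dot g_2=R_2^\top E^\top h_2.$$

Substituting in (2.5),

$$\dot U^1=-\eta(1+|x|^2)\big(g_1^\top ER_2g_2+h_2^\top ER_2h_1\big)=-\eta(1+|x|^2)\langle X,E\rangle.$$

This proves the first identity. The second follows by exchanging the players. □

In general $X\ne Y$, so the agents push their slopes in different directions. At a fixed point the two directions coincide.

**Theorem 3.2 (Reciprocity).** In any two-player game, for any admissible $B$ and any $\eta>0$, every fixed point of LOLA has $X=Y$. Moreover $K$ and $M^\top$ both maximise $\langle W,X\rangle$ over $W\in B$. In particular, if $B$ is the Frobenius ball and $N\ne0$, then

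$$K=M^\top=\kappa X/|X|.$$

*Proof.* At a fixed point $\nabla_aU^1=0$ and $\nabla_bU^2=0$. By Proposition 3.1, $K=\Pi(K+cX)$ for some $c>0$, which says that $K$ maximises $\langle W,X\rangle$ over $B$. Likewise $M^\top$ maximises $\langle W,Y\rangle$.

For antisymmetric $A$, the curve $e^{sA}K$ stays in $B$. Differentiating at the maximum gives $0=\langle AK,X\rangle=\langle A,XK^\top\rangle$, so $XK^\top$ is symmetric. The curves $M^\top e^{sA}$ show in the same way that $MY$ is symmetric. Therefore

$$\begin{aligned}N&=X(I-MK)^\top=X-KX^\top M^\top,\\N&=(I-KM)Y=Y-KY^\top M^\top.\end{aligned}$$

Subtracting gives $X-Y=K(X-Y)^\top M^\top$. Hence $|X-Y|\le\kappa^2|X-Y|$, and $X=Y$. If $N\neq0$ then $X\ne0$, and the maximiser over the Frobenius ball is unique. □

## 3.2 Efficiency

**Theorem 3.3 (Efficiency).** Take any two-player differentiable game and any bounded set $Z\subset\mathbb R^d$. There is a constant $C$, depending only on the game and $Z$, such that the following holds for all $\kappa\in(0,1)$, admissible $B$ and $\eta,\alpha,\beta>0$. Put $\varepsilon=C\eta/(1-\kappa)^4$. Then every fixed point of LOLA with outcome $z\in Z$ satisfies:

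(i) $|g_1|+|g_2|\le\varepsilon$.

(ii) $\pi(z)\le\sqrt2\,(1-\kappa)\,\sigma(z)+\varepsilon$.

(iii) If $\sigma(z)>0$, then $|Kv-\kappa u|$ and $|Mu-\kappa v|$ are at most $\varepsilon/\sigma(z)$.

For $\kappa$ near one and $\eta$ small, every such fixed point is thus nearly an equilibrium, nearly Pareto critical and nearly tit-for-tat.

*Proof.* Write $\gamma=|g_1|+|g_2|$ and $\rho=\gamma/\sqrt{1-\kappa}$, so that $\gamma\le\rho$.

*The offsets.* By (2.5), the equation $\nabla_aU^1=0$ reads

$$g_1=\eta\,\nabla_a\big[(1+|x|^2)\,h_1\cdot g_2\big].$$

We have $\|R\|\le(1-\kappa)^{-1}$, and the first two derivatives of the losses are bounded on $Z$. Hence $g_i$, $h_i$ and $\partial z/\partial\omega$ are $O((1-\kappa)^{-1})$. The offset derivatives of $g_i,h_i$ are blocks of $R^\top\nabla^2\ell^iR$, so they are $O((1-\kappa)^{-2})$. The same reasoning applies to $g_2$, giving $\gamma=O(\eta(1-\kappa)^{-3})$. We can therefore choose $C$ so that $10\rho\le\varepsilon$. This proves (i).

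If $|h_i|\le2\rho$ for some $i$, then (2.1) gives

$$\pi(z)\le|\nabla\ell^i|\le\|I-J\|\,(|g_i|+|h_i|)\le6\rho,$$

and (ii) holds. For the next two steps assume that $|h_1|,|h_2|>2\rho$, and put

$$\hat u=h_2/|h_2|,\qquad\hat v=h_1/|h_1|,\qquad A=|h_1||h_2|>4\rho^2.$$

*The slopes.* Theorem 3.2 provides two expressions for the same matrix:

$$X=A\,\hat u(R_2\hat v)^\top+E_1=A\,(R_1\hat u)\hat v^\top+E_2.$$

Here $E_1=g_1(R_2g_2)^\top$ and $E_2=(R_1g_1)g_2^\top$. Each has rank at most one and norm at most $|g_1||g_2|/(1-\kappa)\le\rho^2/4$.

The first expression controls the columns of $X$, and the second controls its rows. Setting $s=\hat u^\top X\hat v$, we obtain

$$X=s\,\hat u\hat v^\top+(I-\hat u\hat u^\top)E_1+\hat u\hat u^\top E_2(I-\hat v\hat v^\top).$$

By Proposition A.1, $s\ge A/2-\rho^2/4\ge A/4$.

Let $W$ be either $K$ or $M^\top$. It maximises $\langle\cdot,X\rangle$ over $B$, and $\kappa\hat u\hat v^\top\in B$. Hence

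$$\kappa s\le\langle W,X\rangle\le s\,\hat u^\top W\hat v+\kappa\rho^2/2.$$

It follows that $\hat u^\top W\hat v\ge\kappa(1-2\rho^2/A)$. Expanding squares and using $\|W\|\le\kappa$,

$$|W\hat v-\kappa\hat u|\le\frac{2\rho}{\sqrt A},\qquad|W^\top\hat u-\kappa\hat v|\le\frac{2\rho}{\sqrt A}.\tag{3.1}$$

*The Pareto gap.* Take $\lambda=|h_2|/(|h_1|+|h_2|)$ and $w=A/(|h_1|+|h_2|)$. By (2.2),

$$\lambda\nabla\ell^1+(1-\lambda)\nabla\ell^2=w\begin{pmatrix}\hat u-M^\top\hat v\\\hat v-K^\top\hat u\end{pmatrix}+r,\qquad|r|\le\sqrt2\,\gamma.\tag{3.2}$$

By (3.1), each block of the displayed vector has norm at most $1-\kappa+2\rho/\sqrt A$. Equation (2.2) also gives

$$|h_1-\nabla_y\ell^1|\le|g_1|,\qquad|h_2-\nabla_x\ell^2|\le|g_2|.\tag{3.3}$$

Thus $w\le\min_i|h_i|\le\sigma(z)+\gamma$. We also have $w\le\sqrt A/2$. Combining these bounds,

$$\pi(z)\le\sqrt2\,(1-\kappa)\,\sigma(z)+3\sqrt2\,\rho,$$

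which proves (ii).

*Tit-for-tat.* If $0<\sigma(z)\le5\rho$, then $\varepsilon/\sigma(z)\ge2$ and (iii) is trivial. If $\sigma(z)>5\rho$, then (3.3) gives $|h_i|\ge4\sigma(z)/5>2\rho$, so (3.1) applies with $\sqrt A\ge4\sigma(z)/5$. By (3.3) and Proposition A.2,

$$|u-\hat u|+|v-\hat v|\le2\gamma/\sigma(z).$$

Both quantities in (iii) are therefore at most $(5\rho/2+2\gamma)/\sigma(z)\le\varepsilon/\sigma(z)$. □

Following [Let, Definition 2.18], call a pair of policies a *$\delta$-strong Nash equilibrium* if two conditions hold. No player can lower its loss by more than $\delta$ by changing its own policy. No joint change lowers both losses by more than $\delta$.

**Corollary 3.4.** If both $\ell^i$ are $m$-strongly convex, every fixed point in Theorem 3.3 is a $\delta$-strong Nash equilibrium of the iterated game, with

$$\delta=\frac2m\big((1-\kappa)^2\sigma(z)^2+\varepsilon^2\big).$$

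*Proof.* Any outcome available to player 1 has the form $z+(\Delta,M\Delta)$. By (2.3) and strong convexity, its loss there exceeds $\ell^1(z)$ by at least

$$\Delta\cdot(I-KM)^\top g_1+\tfrac m2|\Delta|^2\ge-2\varepsilon^2/m.$$

The same holds for player 2. Some convex combination of the losses has gradient of norm $\pi(z)$ at $z$, and it cannot be lowered by more than $\pi(z)^2/2m\le\delta$. □

**Remark 3.5.** The original LOLA of [Foe] drops the lookahead term. This removes $g_1g_2^\top$ from $N$ and some terms from the offset equation. The three results above hold for that version with the same proofs.

## 3.3 Global Convergence

We now show that LOLA reaches these points, provided ordinary learning works when slopes are frozen. Throughout this section the losses are three times continuously differentiable, $\kappa$ is fixed, and $B$ is the Frobenius ball. Let $\mathcal K$ be the set of slope pairs, with norm $|k|=\max(|K|,|M|)$. Write $\xi(\omega,k)=(g_1,g_2)$.

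**Assumption 3.6.** For every $k\in\mathcal K$, the naive flow $\dot\omega=-\xi(\omega,k)$ has an equilibrium $\bar\omega(k)$ which attracts all trajectories. The Hessian $\partial\xi/\partial\omega$ is positive stable there, meaning that its eigenvalues have positive real part.

We write $\bar z(k)$ for the corresponding outcome. The next lemma is a two-timescale estimate in the spirit of [Bor], proved in Appendix B.

**Lemma 3.7 (Tracking).** Suppose Assumption 3.6 holds, and let $\Omega\subset\mathbb R^d$ be compact. There are $c,C,\delta>0$ such that the following holds whenever $0\le\eta\le\delta$ and $0<\alpha,\beta/\alpha\le\delta$.

There is a $C$-Lipschitz map $\bar\omega_\eta:\mathcal K\to\mathbb R^d$ with $|\bar\omega_\eta-\bar\omega|\le C\eta$. Every trajectory starting in $\Omega\times\mathcal K$ has a time $T$ with $|k_T-k_0|\le C\beta/\alpha$. For $t\ge T$ there are numbers $0\le e_t\le C$ such that $|\omega_t-\bar\omega_\eta(k_t)|\le Ce_t$ and

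$$\begin{aligned}K_{t+1}&=\Pi\big(K_t+\beta\eta(1+|x|^2)X+\beta r_t\big),\\M_{t+1}^\top&=\Pi\big(M_t^\top+\beta\eta(1+|y|^2)Y+\beta r_t'\big),\end{aligned}\qquad|r_t|,|r_t'|\le Ce_t,\tag{3.4}$$

$$|k_{t+1}-k_t|\le C\beta\,(\eta|N|+e_t),\tag{3.5}$$

$$e_{t+1}\le(1-c\alpha)e_t+C\min\big\{|k_{t+1}-k_t|,\ \beta\eta|N|\big\}.\tag{3.6}$$

Here $x,y,X,Y,N$ are evaluated at $(\bar\omega_\eta(k_t),k_t)$.

For $\eta=0$, the lemma shows that slopes move by $O(\beta/\alpha)$ in total. Naive learners in this regime keep nearly the reciprocity they started with. Any positive $\eta$ changes the conclusion.

**Theorem 3.8 (Scalar actions).** Let $d_1=d_2=1$ and suppose Assumption 3.6 holds. For every compact $\Omega$ there are $C,\delta>0$ such that, if $0<\eta,\alpha,\beta/\alpha\le\delta$, then LOLA converges from every point of $\Omega\times\mathcal K$. The limiting outcome satisfies

$$\pi(z)\le\sqrt2\,(1-\kappa)\,\sigma(z)+C\eta.$$

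If $\sigma(\bar z(k))>0$ for all $k$, the limiting slopes are exactly $K=M=\pm\kappa$.

*Proof.* Put $f_t=N(\bar\omega_\eta(k_t),k_t)$, which is a scalar. Enlarge $C\ge1$ so that it is also a Lipschitz constant for this function of $k_t$. Let $\vartheta=1/(4C)$. Shrink $\delta$ so that $c\alpha<1$, and so that $C\beta/\vartheta$ and $2C^2\beta\eta$ are both at most $c\alpha/2$. We distinguish two cases.

(i) Suppose $e_t>\vartheta\eta|f_t|$ for all $t\ge T$. Then (3.6) gives $e_{t+1}\le(1-c\alpha/2)e_t$. By (3.5) the slope increments are summable, so $k_t$ converges.

(ii) Suppose $e_t\le\vartheta\eta|f_t|$ for some $t\ge T$. By (3.5),

$$|f_{t+1}-f_t|\le2C^2\beta\eta|f_t|\le(c\alpha/2)|f_t|.$$

So $f_{t+1}$ has the same sign as $f_t$, and (3.6) gives

$$e_{t+1}\le(1-c\alpha/2)\,\vartheta\eta|f_t|\le\vartheta\eta|f_{t+1}|.$$

The inequality and the sign therefore persist forever. Now $X=Y=f_t/(1-K_tM_t)$ has modulus at least $|f_t|/2$, while $|r_t|,|r_t'|\le\eta|f_t|/4$. Both increments in (3.4) thus have the sign of $f_t$. Hence $K_t$ and $M_t$ are eventually monotone, and they converge.

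In either case $k_{t+1}-k_t\to0$, so $e_t\to0$ by (3.6) and the offsets converge too. The limit is a fixed point whose outcome lies within $O(\eta)$ of the compact set $\bar z(\mathcal K)$. Theorem 3.3 gives the bound on $\pi$.

Finally, $N=\nabla_x\ell^2\,\nabla_y\ell^1$ at $\bar\omega(k)$. If this never vanishes, then $N\ne0$ at the limit for small $\eta$, and Theorem 3.2 gives $K=M=\pm\kappa$. □

In higher dimensions the agents must also learn which direction to watch and which to respond in. Write $u(k),v(k)$ for the spillover directions at $\bar z(k)$.

**Theorem 3.9 (Any dimension).** Suppose Assumption 3.6 holds, $\sigma(\bar z(k))>0$ on $\mathcal K$, and for all $k,k'\in\mathcal K$,

$$|u(k)-u(k')|+|v(k)-v(k')|\le\frac{(1-\kappa)^2}{100}\,|k-k'|.\tag{3.7}$$

Then there are slopes $k^*$ which are tit-for-tat at $z^*=\bar z(k^*)$, and

$$\pi(z^*)\le\sqrt2\,(1-\kappa)\,\sigma(z^*).$$

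For every compact $\Omega$ there are $C,\delta>0$ such that, if $0<\eta,\alpha,\beta/\alpha\le\delta$, every LOLA trajectory from $\Omega\times\mathcal K$ satisfies

$$\limsup_{t\to\infty}\big(|k_t-k^*|+|z_t-z^*|\big)\le C(\eta+\beta/\alpha).$$

*Proof.* By (3.7), the map $k\mapsto\kappa\,(u(k)v(k)^\top,\ v(k)u(k)^\top)$ is a contraction of $\mathcal K$. Let $k^*$ be its fixed point, and write $u,v$ for the directions there. At $\bar\omega(k)$ we have $g_1=g_2=0$, so $h_1,h_2$ are the spillovers. Equation (3.2), which uses only (2.2), gives the bound on $\pi(z^*)$.

Let $D=\limsup|k_t-k^*|\le2$. By (3.6), $\limsup e_t=O(\eta\beta/\alpha)$. In (3.4), replace $\bar\omega_\eta(k_t)$ by $\bar\omega(k_t)$, and then $u(k_t),v(k_t)$ by $u,v$. For large $t$ we obtain

$$K_{t+1}=\Pi\big(K_t+\phi_t\,[\,u(R_{2,t}v)^\top+E_t\,]\big),\qquad|E_t|\le\zeta:=C'(\eta+\beta/\alpha)+\frac{(1-\kappa)D}{100}.$$

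Here $\phi_t=\beta\eta(1+|x|^2)|h_1||h_2|$ is evaluated at $\bar\omega(k_t)$, and is at least a positive constant times $\beta\eta$. The corresponding formula holds for $M_t$. Shrink $\delta$ so that $\zeta\le1/4$.

The projection $\Pi$ multiplies by a scalar in $(0,1]$. Unrolling from a large time $t_0$ gives

$$K_t=w_{t_0,t}K_{t_0}+\sum_{\tau=t_0}^{t-1}w_{\tau,t}\,\phi_\tau\,[\,u(R_{2,\tau}v)^\top+E_\tau\,],\tag{3.8}$$

with $0<w_{t_0,t}\le w_{\tau,t}\le1$. Put $S_t=\sum_\tau w_{\tau,t}\phi_\tau$ and $s_t=u^\top K_tv$. Since $v\cdot R_{2,\tau}v\ge1/2$,

$$\kappa\ge s_t\ge S_t/4-\kappa w_{t_0,t}.$$

Hence $S_t\le8$. But $S_t\ge w_{t_0,t}(t-t_0)\inf_\tau\phi_\tau$, so $w_{t_0,t}\to0$. It follows that $\limsup S_t\le4$ and $\liminf s_t\ge0$.

Equation (3.8) now gives $\limsup|(I-uu^\top)K_t|\le4\zeta$. By symmetry, $\limsup|(I-vv^\top)M_t|\le4\zeta$. Since $R_2v=v+MKR_2v$,

$$\limsup|(I-vv^\top)R_{2,t}v|\le\frac{4\zeta}{1-\kappa}.$$

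Using (3.8) again with $t_0$ arbitrarily large, we get $\limsup|K_t(I-vv^\top)|\le20\zeta/(1-\kappa)$. So for large $t$,

$$|K_t-s_tuv^\top|\le r:=\frac{25\zeta}{1-\kappa}.$$

We claim that $\liminf s_t\ge\kappa-r$. This is clear if $r\ge\kappa$, so assume $r<\kappa$. A step in which $\Pi$ is inactive raises $s_t$ by at least $\phi_t/4$. Thus $\Pi$ is active infinitely often. After an active step $|K_t|=\kappa$, so $|s_t|\ge\kappa-r$. For large $t$ this forces $s_t\ge\kappa-r$, because $\liminf s_t\ge0$. The claim follows, since $s_t$ increases between active steps.

Therefore $\limsup|K_t-\kappa uv^\top|\le2r$, and likewise for $M_t$. This says

$$D\le\frac{50\,C'}{1-\kappa}(\eta+\beta/\alpha)+\frac D2,$$

which gives the bound on slopes. The bound on outcomes follows from Lemma 3.7. □

## 3.4 Caveat

Theorem 3.3 does not extend to three players.

**Example 3.10.** Take scalar actions and $\ell^i=x_i^2/2-x_{i+1}$, with indices modulo 3. The policies are $x_i'=a_i+\sum_{j\ne i}K_{ij}x_j$. Writing $g_j=\partial L^j/\partial a_j$, the LOLA objectives are

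$$U^i=L^i-\eta\sum_{j\ne i}(1+|x_{-j}|^2)\,\frac{\partial L^i}{\partial a_j}\,g_j.$$

At zero parameters all $g_j$ vanish, while $\partial L^i/\partial a_{i+1}=-1$ and $\partial L^i/\partial a_{i-1}=0$. Hence $\nabla_{\theta^i}U^i=\eta\nabla_{\theta^i}g_{i+1}$. To first order $g_{i+1}=a_{i+1}-K_{i+2,i+1}$, which involves no parameter of player $i$.

So zero is a fixed point for every $\eta$ and $\kappa$. Its Pareto gap is $1/\sqrt3$, and the outcome $(1,1,1)$ lowers every loss by $1/2$. LOLA's shaping term looks for favours that two players can exchange, whereas here a favour must travel round a triangle.

# 4 Reactive Opponent Shaping

This chapter removes the restriction to two players and the need for Assumption 3.6. In exchange, responses are optimised rather than learned by gradient steps, slopes are unbounded, and players commit in a given order.

## 4.1 Shaping in Turn

Consider $n\ge2$ players with actions $x^i\in\mathbb R^{d_i}$ and losses $\ell^i$ on $\mathbb R^d$. At the current point $z$, write $p_i=\nabla\ell^i(z)\in\mathbb R^d$. Each player reacts to the next displacement $\Delta=(\Delta^1,\dots,\Delta^n)$.

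> **Algorithm 1: one step of Reactive Opponent Shaping (ROS)**
>
> 1. For $i=1,\dots,n-1$ in turn, player $i$ announces a matrix $K_i$ and commits to the response $\Delta^i=K_i(\Delta^{i+1},\dots,\Delta^n)$.
> 2. Player $n$ chooses $\Delta^n$ to minimise $p_n\cdot\Delta+|\Delta|^2/(2\alpha)$, given these responses.
> 3. Set $z\leftarrow z+\Delta$.

Let $V_i\subset\mathbb R^d$ be the subspace satisfying the first $i$ commitments, with $V_0=\mathbb R^d$. Step 2 is steepest descent measured by joint displacement. It gives $\Delta=-\alpha w$, where $w$ is the orthogonal projection of $p_n$ onto $V_{n-1}$.

Player $i$'s first-order *gain* is $G_i=p_i\cdot w$. In particular $G_n=|w|^2$. For two players, $G_1$ is the inner product of the two gradients along $V_1$, which is LOLA's shaping objective in this metric.

**Definition 4.1.** A strategy for player $i<n$ assigns a matrix $K_i$ to each history $K_1,\dots,K_{i-1}$. A profile is *$\epsilon$-rational* if, after every history, the announcing player's gain is within $\epsilon$ of the supremum available to it, given the strategies of later players.

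Gains are bounded, so such profiles exist for every $\epsilon>0$ by backward induction. Each player cares only about its own gain and has a correct model of the others. No agent wrongly assumes its opponents to be naive, which is the asymmetry discussed in [Let, Section 2.4] and [Wil].

## 4.2 Theoretical Guarantees

The key step is that a player can tie its gain to that of the next player. This idea comes from the zero-determinant strategies of [Pre] and the affine incentives of [Ho].

**Proposition 4.2.** In every $\epsilon$-rational profile, $G_i\ge-\epsilon$ for all $i$. For every unit vector $e$ with $p_j\cdot e>0$ for all $j$,

$$G_1\ge(p_1\cdot e)\Big(p_n\cdot e-\epsilon\sum_{j=1}^{n-1}\frac1{p_j\cdot e}\Big).\tag{4.1}$$

Consequently $G_1\ge\pi(z)^2-n\epsilon$.

*Proof.* The blocks $(\Delta^i,\dots,\Delta^n)$ are coordinates on $V_{i-1}$. In these coordinates, player $i$ can make $V_i$ the graph of any linear map from the later blocks to $\Delta^i$. Graphs are dense among subspaces of $V_{i-1}$ of codimension $d_i$. So every such subspace $V$ is a limit of available choices $V^{(m)}$. The resulting vectors satisfy $w^{(m)}\in V^{(m)}$ and $|w^{(m)}|\le|p_n|$. Hence

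$$q\perp V\quad\Longrightarrow\quad q\cdot w^{(m)}\to0.\tag{4.2}$$

Since $d_i\ge1$, we can choose $V\perp p_i$. Player $i$'s supremum is therefore nonnegative, and $G_i\ge-\epsilon$.

We prove the following by downward induction on $i$. After any history $K_1,\dots,K_{i-1}$, for any unit $e\in V_{i-1}$ with all $p_j\cdot e>0$,

$$\frac{G_i}{p_i\cdot e}\ge p_n\cdot e-\epsilon\sum_{j=i}^{n-1}\frac1{p_j\cdot e}.$$

For $i=n$ this says $|w|^2\ge(p_n\cdot e)^2$, which holds because $e\in V_{n-1}$.

For $i<n$, put

$$q=\frac{p_i}{p_i\cdot e}-\frac{p_{i+1}}{p_{i+1}\cdot e}.$$

Then $q\cdot e=0$. So there is a subspace $V\subset V_{i-1}$ of codimension $d_i$ with $e\in V$ and $q\perp V$. Choose available $V^{(m)}\to V$ and unit vectors $e^{(m)}\in V^{(m)}$ tending to $e$. By (4.2), the gains following these announcements satisfy

$$\frac{G_i^{(m)}}{p_i\cdot e}-\frac{G_{i+1}^{(m)}}{p_{i+1}\cdot e}\to0.$$

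Apply the induction hypothesis to $V^{(m)}$ and $e^{(m)}$, and let $m\to\infty$. This bounds player $i$'s supremum from below. Subtracting $\epsilon$ from that supremum completes the induction and proves (4.1).

If $\pi^2<(n-1)\epsilon$, the last claim follows from $G_1\ge-\epsilon$. Otherwise Proposition A.2 supplies a unit $e$ with $p_j\cdot e\ge\pi$ for all $j$, and (4.1) gives $G_1\ge\pi^2-(n-1)\epsilon$. □

**Theorem 4.3 (Global efficiency).** Consider any $n$-player game in which each $\nabla\ell^i$ is $\Lambda$-Lipschitz and $F=\sum_i\ell^i$ is bounded below. Run ROS from any $z_0$ with $0<\alpha\le1/(n\Lambda)$. At step $t$, use any order of the players and any $\epsilon_t$-rational profile, where $E=\sum_t\epsilon_t<\infty$. Put $F_0=F(z_0)-\inf F$. Then:

(i) $\sum_t\pi(z_t)^2\le F_0/\alpha+2nE$. In particular $\pi(z_t)\to0$, and every limit point is Pareto critical.

(ii) Each loss $\ell^i(z_t)$ converges, and its increases over the whole run sum to at most $\alpha(\Lambda F_0+3E)$.

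(iii) If the losses are strictly convex and $F$ has bounded sublevel sets, then $z_t$ converges to a Pareto optimal point.

*Proof.* Proposition 4.2 gives $\sum_iG_i\ge\pi(z_t)^2+|w_t|^2-2n\epsilon_t$. Since $\nabla F$ is $n\Lambda$-Lipschitz,

$$F(z_{t+1})\le F(z_t)-\alpha\sum_iG_i+\frac{n\Lambda\alpha^2}2|w_t|^2\le F(z_t)-\alpha\Big(\pi(z_t)^2+\frac{|w_t|^2}2-2n\epsilon_t\Big).$$

Summing over $t$,

$$\sum_t\Big(\pi(z_t)^2+\frac{|w_t|^2}2\Big)\le\frac{F_0}\alpha+2nE.\tag{4.3}$$

This proves (i), since $\pi$ is continuous.

Next, $G_i\ge-\epsilon_t$ gives

$$\ell^i(z_{t+1})-\ell^i(z_t)\le\alpha\epsilon_t+\Lambda\alpha^2|w_t|^2/2.$$

By (4.3), the right side sums to at most $\alpha(\Lambda F_0+3E)$. Every loss is therefore bounded above along the run. Each is also bounded below, because their sum is. A sequence which is bounded below and has summable increases converges. This proves (ii).

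In (iii) the iterates are bounded. A limit point $\bar z$ is Pareto critical, so it is the unique minimiser of some convex combination of the losses. No other point is then at least as good for every player. By (ii) all limit points have the same losses, so they all equal $\bar z$. □

This does not conflict with the impossibility theorem of [Let3], which concerns algorithms that rest only at zeros of the simultaneous gradient. ROS keeps moving at such a zero if everyone can still gain.

The limiting step of ROS is unique, and can be computed from gradients alone.

**Proposition 4.4.** Suppose $\pi(z)>0$. As $\epsilon\to0$, the vector $w$ of any $\epsilon$-rational profile tends to the unique solution $w^*$ of

$$\max\ p_1\cdot w\qquad\text{subject to}\qquad|w|^2\le p_n\cdot w,\quad p_j\cdot w\ge0\ \text{ for all }j.$$

*Proof.* Let $e_0$ be a unit vector with all $p_j\cdot e_0>0$. Small positive multiples of $e_0$ are feasible, so the optimal value is positive. Every maximiser therefore lies on the sphere $|w|^2=p_n\cdot w$, since otherwise it could be scaled up. The midpoint of two distinct maximisers would be a maximiser off the sphere, so $w^*$ is unique.

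Write $w^*=(p_n\cdot e)e$ with $|e|=1$. Apply (4.1) to the normalisation of $e+se_0$. Letting $\epsilon\to0$ and then $s\downarrow0$ gives $\liminf G_1\ge p_1\cdot w^*$. Every limit point of $w$ is feasible by Proposition 4.2, so it equals $w^*$. □

For two players,

$$w^*=\frac{|p_2|}2\Big(\frac{p_1}{|p_1|}+\frac{p_2}{|p_2|}\Big).$$

This direction is the one which [Nav] obtain for two tasks by imposing the Nash bargaining solution. Summing a common descent inequality, as in Theorem 4.3, is also standard [Fli]. What is new here is that selfish choices produce such a direction, for any number of players and without side payments.

# 5 Examples & Discussion

**Example 5.1 (Donation games).** Let

$$\ell^1=c_1(x)-q_2\cdot y,\qquad\ell^2=c_2(y)-q_1\cdot x,$$

in any dimensions, with $c_1,c_2$ smooth and strongly convex and $q_1,q_2\ne0$. The players interact only through pure opponent terms, in the language of [Let]. In the one-shot game, LOLA and SOS coincide with naive learning and ignore these terms.

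For frozen slopes put $Q=\operatorname{diag}(R_1,R_2)$ and

$$V(z)=c_1(x)+c_2(y)-q_2\cdot Mx-q_1\cdot Ky.$$

Then $\xi=Q^\top\nabla V$ by (2.3). Along the naive flow,

$$\dot V=-\xi^\top(I+J)\xi\le-(1-\kappa)|\xi|^2,$$

so the minimiser of $V$ attracts all trajectories. The Hessian is $S(I+J)$ with $S=Q^\top\nabla^2V\,Q\succ0$. It is similar to $S^{1/2}(I+J)S^{1/2}$, whose symmetric part is positive definite. Hence Assumption 3.6 holds.

The spillover directions are constant, so Theorem 3.9 applies for every $\kappa$. LOLA ends within $O(\eta+\beta/\alpha)$ of the outcome given by

$$\nabla c_1(x)=\kappa\frac{|q_2|}{|q_1|}\,q_1,\qquad\nabla c_2(y)=\kappa\frac{|q_1|}{|q_2|}\,q_2.$$

As $\kappa\to1$, this tends to the minimiser of $\ell^1/|q_2|+\ell^2/|q_1|$.

An efficient outcome need not benefit both players. With $c_i=|\cdot|^2/2$, player 1 is worse off here than at the one-shot equilibrium if $\kappa|q_2|>2|q_1|$. ROS differs in this respect, by Theorem 4.3(ii).

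**Example 5.2 (Cournot duopoly).** Let $\ell^1=x(x+y-1)$ and $\ell^2=y(x+y-1)$. The naive flow is affine, with Hessian

$$\frac1{(1-KM)^2}\begin{pmatrix}2+M&1\\1&2+K\end{pmatrix}\begin{pmatrix}1&K\\M&1\end{pmatrix}.$$

Its trace and determinant are positive, so Assumption 3.6 holds. Both spillovers are positive at every $\bar z(k)$. In the regime of Theorem 3.8, LOLA converges to

$$K=M=\kappa,\qquad x,y=\frac1{3+\kappa}+O(\eta).$$

The one-shot equilibrium output is $1/3$ and the cartel output is $1/4$. Efficiency for the learners here means collusion.

**Example 5.3 (Humility game).** The counterexample of [Let, Example 2.27] is

$$\ell^1=s^2/2-10x,\qquad\ell^2=s^2/2-10y,\qquad s=x+y.$$

One-shot equilibria have $s=10$ and total loss $0$, and one-shot LOLA does worse. The Pareto optimal line is $s=5$, with total loss $-25$.

Here $\pi=\sqrt2\,|s-5|$ and $\sigma=|s|$. In the iterated game, Theorem 3.3 shows that every LOLA fixed point in a bounded region has

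$$|s-5|\le(1-\kappa)|s|+\varepsilon.$$

Such points exist. With $K=M=\kappa$ and $x=y$, the two offset equations coincide and read $(1+\kappa)s=10$ at $\eta=0$. This root persists for small $\eta$, with $X>0$. Assumption 3.6 fails in this game, so we make no claim about convergence.

# 6 Conclusion

We showed that in two-player games with affine reactive policies, opponent shaping acts as an equilibrium refinement. For slope bounds near one and small look-ahead rates, LOLA keeps only nearly Pareto critical fixed points in any bounded region. These are approximate strong Nash equilibria when losses are strongly convex. An algorithm which preserves all fixed points cannot have this property.

We proved that LOLA reaches such outcomes under Assumption 3.6, for scalar actions or slowly turning spillovers. With ordered commitments, selfish shaping drives the Pareto gap to zero for any number of players, given Lipschitz gradients and total loss bounded below.

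Our analysis of LOLA uses exact gradients, long-run average losses and a slope bound in the same Euclidean geometry as the gradients. Since LOLA is sensitive to parametrisation [Zha], it does not transfer automatically to neural policies. We have not proved convergence of LOLA when spillovers turn quickly. It also remains open whether a simultaneous gradient method can match ROS for three or more players.

# Appendix A: Linear Algebra

**Proposition A.1.** Let $\|K\|,\|M\|\le\kappa<1$ and $Q=\operatorname{diag}(R_1,R_2)$. Then $R=Q(I+J)=(I+J)Q$. The matrices $R,R_1,R_2$ have operator norm at most $(1-\kappa)^{-1}$. For every unit vector $v$, we have $v\cdot R_iv\ge1/2$.

*Proof.* The factorisation follows from $(I-J)(I+J)=I-J^2=Q^{-1}$. The norm bounds follow from the Neumann series. If $w=R_2v$, then $w-v=MKw$, so $|w-v|^2\le|w|^2$. Expanding gives $2v\cdot w\ge1$. The proof for $R_1$ is the same. □

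**Proposition A.2.** Nonzero vectors $p,q$ satisfy

$$\Big|\frac p{|p|}-\frac q{|q|}\Big|\le\frac{2|p-q|}{|p|}.$$

If the convex hull of $p_1,\dots,p_n$ has distance $\pi>0$ from the origin, there is a unit vector $e$ with $p_j\cdot e\ge\pi$ for all $j$.

*Proof.* For the first claim, add and subtract $q/|p|$ and use the triangle inequality. For the second, the nearest point $\bar p$ of the hull satisfies $(p_j-\bar p)\cdot\bar p\ge0$. Take $e=\bar p/\pi$. □

# Appendix B: Analysis

*Proof of Lemma 3.7.* Constants may depend on the game, $\kappa$ and $\Omega$, but not on the rates. Write $\Phi=(\nabla_aU^1,\nabla_bU^2)$. By (2.5), $\Phi=\xi-\eta\Psi$ for a continuously differentiable map $\Psi(\omega,k)$.

*The moving equilibrium.* Global attraction makes $\bar\omega(k)$ the only zero of $\xi(\cdot,k)$. The Hessian $H(k)$ there is invertible. By the implicit function theorem, $\bar\omega$ is locally the restriction of a continuously differentiable map. It is thus Lipschitz on the compact convex set $\mathcal K$.

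Apply the same theorem along the compact graph of $\bar\omega$, with $\eta$ as a further parameter. For small $\eta$ this gives uniformly Lipschitz maps $\bar\omega_\eta$ with $\Phi(\bar\omega_\eta(k),k)=0$ and $|\bar\omega_\eta-\bar\omega|\le C\eta$.

*Local contraction.* Let $P(k)\succ0$ solve the Lyapunov equation $H^\top P+PH=I$, and put $|w|_k^2=w^\top P(k)w$. These norms are uniformly equivalent to the Euclidean norm, and $P$ is Lipschitz in $k$.

We can write $\Phi(\bar\omega_\eta(k)+w,k)=\tilde Hw$, where $\tilde H$ averages the Jacobian along a segment. By uniform continuity there is $r>0$ such that $\tilde H^\top P+P\tilde H\succeq I/2$ whenever $|w|_k\le r$ and $\eta$ is small. For some $c>0$ and all small $\alpha$,

$$|w-\alpha\tilde Hw|_k^2\le|w|_k^2-\tfrac\alpha2|w|^2+C\alpha^2|w|^2\le(1-2c\alpha)^2|w|_k^2.$$

Define $e_t=|\omega_t-\bar\omega_\eta(k_t)|_{k_t}$ and suppose $e_t\le r$. Then $\Phi(\omega_t,k_t)=O(e_t)$. The quantities $x,y,X,Y$ differ by $O(e_t)$ from their values at $\bar\omega_\eta(k_t)$. Proposition 3.1 now gives (3.4), and (3.5) follows because $\Pi$ is nonexpansive.

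Changing $k_t$ to $k_{t+1}$ moves both the equilibrium and the norm by $O(|k_{t+1}-k_t|)$. Hence

$$e_{t+1}\le(1-2c\alpha)e_t+C|k_{t+1}-k_t|.$$

Substituting (3.5) and taking $\beta/\alpha$ small gives the other bound in (3.6). Since $N$ is bounded, it also gives $e_{t+1}\le r$. So all the estimates persist once $e_t\le r$.

*Entry.* Under the flow $(\dot\omega,\dot k)=(-\xi,0)$, every point of $\Omega\times\mathcal K$ enters the set $\{|\omega-\bar\omega(k)|_k<r/2\}$. By continuous dependence, finitely many compact neighbourhoods cover $\Omega\times\mathcal K$, each carried into this set at some time $\tau_j$.

On compact sets, LOLA is the Euler scheme for this flow with step $\alpha$, up to an error $O(\alpha(\eta+\beta/\alpha))$ per step. By the discrete Grönwall inequality, it stays within $O(\alpha+\eta+\beta/\alpha)$ of the flow until $T=\lfloor\tau_j/\alpha\rfloor$. For small $\delta$ this gives $e_T\le r$. Each of these $T$ steps moves the slopes by $O(\beta)$, so $|k_T-k_0|\le C\beta/\alpha$. □
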